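# Triplet correlations capture Zipf's law in heterogeneous populations that are independent given a low-dimensional latent variable

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data that obey Zipf's law are described in two ways: by latent variables, and by maximum entropy models fitted to low-order correlations. For identical neurons these descriptions conflict, because a continuous latent variable generates interactions of all orders. We show that arbitrarily weak heterogeneity removes the conflict. Consider $n$ discrete variables that are independent given a latent variable, with tuning curves of effective dimension $o(n)$. Perturb their baseline log-odds independently, using any fixed continuous distribution. We prove that the maximum entropy model matching triplet marginals is then within $o(n)$ of the data in Kullback–Leibler divergence, on average over the perturbation. It has the same energy variance up to $o(n^2)$, and to leading order in $n$ it obeys Zipf's law over the range of energies swept out by the latent variable. For binary neurons whose firing probabilities rise and fall together and stay below $1/2$, it also reproduces the limiting distributions of the energy and the spike count. Triplets cannot in general be replaced by pairs, and neither heterogeneity nor low dimension can be dropped. When the neurons also interact directly, in pairs or triplets, order four suffices, provided the model depends regularly on a latent variable whose continuous functions can be read out linearly. In that setting order three can fail.

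## 1 Introduction

The activity patterns of large neural populations often obey Zipf's law: the probability of a pattern is roughly the inverse of its rank. Two traditions have tried to account for this.

The first fits a maximum entropy model to the measured correlations [1, 2]. The result is an equilibrium system with few-body interactions, in which Zipf's law is a signature of criticality [3]. The second attributes Zipf's law to unobserved causes [4–6]. In particular, Aitchison, Corradi and Latham [5] argued that it appears whenever a latent variable changes the entropy of $n$ neurons by an amount of order $n$, and leaves no holes in the distribution over energy.

Are these really different descriptions? Put quantitatively, if data are generated by a latent variable, how many orders of correlation does a maximum entropy model need? Experiments on small groups of cells suggested that two might do [1], but such results need not extrapolate to large $n$ [7]. The theory for large $n$ has been discouraging. Amari and colleagues [8] showed that a pool of identical neurons needs interactions of all orders to produce a continuous limiting distribution of activity. Macke, Opper and Bethge [9] found that common input produces such a distribution, together with a diverging specific heat, and that the pairwise fit misses both. They left the rigorous treatment of heterogeneous populations open. Later models obtain broad distributions by using interactions of unbounded order, or by constraining the whole distribution of a collective variable [2, 10, 11].

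Our starting point is a remark in [5]. Realistic models give each neuron its own tuning curve, and so have $n$ natural parameters even when the latent variable is a scalar. There this was an obstacle to earlier theory. Here it is what makes a low order sufficient.

We prove that for conditionally independent data of low effective dimension, any fixed amount of random variation in the baseline log-odds makes the triplet model exact to leading order in $n$. The fitted model then inherits the Zipf's law of the data. With direct interactions of order at most three, and under regularity and readout assumptions, we obtain the same two conclusions at order four. Neither order can be lowered in general.

Third moments are known to identify the components of a finite mixture under linear independence conditions [12]. That is a comparison among mixtures, whereas we must control the entropy of *every* distribution with the given marginals. To do so we write entropy as an integral of quadratic minimization problems. This device goes back to Kosaki [13], and closely related formulas give entropy bounds from moments in [14, 15]. What is new, to our knowledge, is that the resulting bound on a population's entropy uses only triplets, and that heterogeneity makes it tight.

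## 2 Results

An observation is a vector $\mathbf x=(x_1,\dots,x_n)$ with entries in an alphabet of $q$ letters. Until Sec. 2.4, the entries are independent given a latent variable $z$:

$$P(\mathbf x)=\int dz\,P(z)\prod_{i=1}^n p_{i x_i}(z). \tag{1}$$

The latent space is arbitrary, and the tuning curves $p_{ia}(z)=P(x_i=a|z)$ need only be measurable.

For any distribution $Q$, write $H[Q]$ for its entropy in nats, $\mathcal E_Q(\mathbf x)=-\log Q(\mathbf x)$ for its energy, and $r_Q(\mathcal E)$ for the number of patterns with energy at most $\mathcal E$. Let $H(z)$ be the entropy of $P(\mathbf x|z)$, and let $\bar H$ be its mean.

The model $P_k$ is the distribution of largest entropy whose marginals on every $k$ sites agree with those of $P$. A function has *order $k$* if it is a sum of terms that each involve at most $k$ sites. Such a function has the same mean under $P$ and $P_k$. The Pythagorean identity for maximum entropy distributions [16] states that $\mathrm{KL}(P\|P_k)=H[P_k]-H[P]$. Hence

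$$H[P_k]-\bar H=\mathrm{KL}(P\|P_k)+I(\mathbf x;z), \tag{2}$$

where $I$ is mutual information. Our task is to bound the left hand side.

### 2.1 Triplet correlations bound the entropy

The entropy of a population measures how well each neuron can be predicted from the preceding ones. If predictions are linear and errors are squared, the weighted error involves at most three neurons at a time: one that is predicted and two that come from the square. We therefore express entropy in terms of squared errors.

For $m\in[0,1]$ and real $s$, define

$$W_s(m)=m+e^{-s}(1-m),\qquad T_s(m)=\frac{m}{W_s(m)}.$$

The map $T_s$ adds $s$ to the log-odds of $m$, so $T_sT_b=T_{s+b}$. For $s\ge0$ we have $e^{-s}\le W_s\le1$. Now consider the loss

$$L_s(m,f)=m(1-f)^2+e^{-s}(1-m)f^2 .$$

Completing the square gives

$$L_s(m,f)=\frac{e^{-s}m(1-m)}{W_s(m)}+W_s(m)\big(f-T_s(m)\big)^2. \tag{3}$$

The first term is the derivative of $-m\log W_s(m)$ with respect to $s$, so

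$$\int_0^\infty ds\,\frac{e^{-s}m(1-m)}{W_s(m)}=-m\log m. \tag{4}$$

Let $u=(i,a)$ label a site and a letter, and let $y_u$ be the indicator that $x_i=a$. A *readout* for $u$ is a function $f=c_0+\sum_{j<i}c_jy_{ja}$. Define

$$G_u=\int_0^\infty ds\,\min_f \mathrm E\Big[W_s(p_u(z))\big(f-T_s(p_u(z))\big)^2\Big],\qquad G=\sum_uG_u, \tag{5}$$

where the minimum is over readouts. Thus $G_u$ is small if the preceding neurons can linearly reconstruct the tuning curve that neuron $i$ *would have had* with a shifted baseline.

**Proposition 1.** *Every model of the form (1) satisfies $\mathrm{KL}(P\|P_3)+I(\mathbf x;z)\le G$.*

*Proof.* Let $f_{u,s}$ be the minimizer in Eq. (5). It solves a least squares problem whose weights are positive and continuous in $s$, so it can be chosen continuous in $s$. Let $Q$ be any distribution with the same triplet marginals as $P$, and put $\pi_u=Q(x_i=a\,|\,x_1,\dots,x_{i-1})$.

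The function $L_s(y_u,f_{u,s})$ has order three, so its mean is the same under $P$ and $Q$. Since $L_s$ is affine in its first argument, we may replace $y_u$ by $p_u(z)$ in the first mean and by $\pi_u$ in the second. Integrate over $s$ and sum over $u$. Equations (3) and (4), with the chain rule for $H[Q]$, give

$$H[Q]+G_Q=\bar H+G, \tag{6}$$

where

$$G_Q=\sum_u\int_0^\infty ds\,\mathrm E_Q\Big[W_s(\pi_u)\big(f_{u,s}-T_s(\pi_u)\big)^2\Big]\ge0.$$

Take $Q=P_3$ and use Eq. (2). ∎

The upper bound $\bar H+G$ equals $\sum_u\int_0^\infty ds\min_f\mathrm E[L_s(y_u,f)]$. It can therefore be computed from the triplet marginals by weighted regression, without knowing what the latent variable is.

### 2.2 Any amount of heterogeneity makes the bound tight

Start from arbitrary tuning curves $p^0_{ia}(z)$, and perturb their baselines:

$$p_{ia}(z)=\frac{p^0_{ia}(z)\,e^{b_{ia}}}{\sum_c p^0_{ic}(z)\,e^{b_{ic}}}. \tag{7}$$

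The offsets $b_{ia}$ are drawn independently from a distribution $\rho$. They are drawn once, and are then fixed properties of the population. Angle brackets denote an average over them.

Let $\Sigma_a$ be the $n\times n$ matrix with entries $\mathrm{Cov}_z[p_{ia}(z),p_{ja}(z)]$. Off the diagonal, these are the observed pairwise covariances. The *effective dimension* is

$$D=\sum_a\log\det(I+\Sigma_a).$$

Roughly, it counts the principal components that rise above the noise, with logarithmic weights.

**Theorem 1.** *Let $\rho$ have no atoms. For every $\eta>0$ there is a constant $C$, depending only on $\eta$ and $\rho$, such that every model given by Eqs. (1) and (7) satisfies*

$$\big\langle \mathrm{KL}(P\|P_3)\big\rangle\le\langle G\rangle\le\eta\,nq+C\langle D\rangle. \tag{8}$$

*In particular, if $q$ and $\rho$ are fixed and $\langle D\rangle=o(n)$, then $\langle\mathrm{KL}(P\|P_3)\rangle=o(n)$. For offsets of scale $\delta$ and $n\ge2$, we also have the explicit rates*

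$$\langle G\rangle\le(1+2\delta)\,nq\left(\frac{\langle D\rangle}{nq}\right)^{\delta/(1+\delta)}\quad\text{if }\rho(b)\propto e^{-|b|/\delta}, \tag{9}$$

$$\langle G\rangle\le q+C_\delta\,\langle D\rangle\log^3n\quad\text{if }\rho(b)\propto(\delta^2+b^2)^{-1}. \tag{10}$$

The proof is in Methods, Secs. M1–M3, and the idea is as follows. If the effective dimension is low, the tuning curve of a typical neuron can be read out from its predecessors. But the predecessors carry no information about that neuron's offset, so they must be able to read out its curve for most offsets that $\rho$ might have produced. Analyticity extends this to other offsets, which is what Eq. (5) asks for.

#### 2.2.1 Low effective dimension is typical

If $U$ is any $m$-dimensional space of square integrable functions of $z$, then (Methods, Sec. M2)

$$D\le qm\log(1+n/m)+\sum_u\mathrm{dist}(p_u,U)^2, \tag{11}$$

with distance measured in $L^2$. For fixed $q$ and $\rho$, this gives $\langle D\rangle=o(n)$ in each of the following cases.

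1. The latent variable takes $m=o(n)$ values. With Cauchy offsets, Eq. (10) then bounds the mean divergence by $\mathcal O(m\log^4n)$.
2. The latent variable lies in $[0,1]^d$ with $d=o(\log n)$, and the functions $\log p^0_{ia}$ have a fixed Lipschitz constant in the maximum norm.
3. The latent variable has any fixed distribution on a standard Borel space, and the neurons' tuning curves are drawn independently from any fixed distribution.

In the third case nothing is assumed about smoothness, and $z$ may be infinite dimensional.

### 2.3 The triplet model inherits Zipf's law

As in Eq. (22) of [5], we say that $Q$ obeys Zipf's law on an open interval $J$ if

$$\log r_Q(\mathcal E)=\mathcal E+o(n) \tag{12}$$

uniformly for $\mathcal E/n$ in compact subsets of $J$.

For binary data, write $p_i(z)$ for the firing probability, $\nu(z)=n^{-1}\sum_ip_i(z)$ for the population rate, and $K=\sum_ix_i$ for the spike count. We call the rates *ordered* if, for any $z$ and $z'$, either $p_i(z)\le p_i(z')$ for all $i$, or $p_i(z)\ge p_i(z')$ for all $i$. This describes a common input that drives all cells up and down together. It is preserved by Eq. (7).

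**Theorem 2.** *Consider a sequence of models of the form (1), with $q$ fixed and $G=o(n)$. The following hold both for $Q=P$ and for $Q=P_3$.*

*(a) If $H(z)/n$ converges in distribution, and the support of the limit contains an open interval $J$, then $Q$ obeys Zipf's law on $J$.*

*(b) $\mathrm{Var}_Q[\mathcal E_Q]=\mathrm{Var}_z[H(z)]+o(n^2)$.*

*(c) Suppose the data are binary and the rates are ordered. Then for every bounded Lipschitz function $\phi$,*

$$\mathrm E_Q[\phi(K/n)]-\mathrm E_z[\phi(\nu(z))]\to0 .$$

*If in addition all rates are at most $1/2$, then*

$$\mathrm E_Q[\phi(\mathcal E_Q/n)]-\mathrm E_z[\phi(H(z)/n)]\to0 .$$

The proof is in Methods, Sec. M4. When Theorem 1 gives $\langle G\rangle=o(n)$, we have $G/n\to0$ in probability over the offsets. The conclusions then hold in probability, provided the other hypotheses hold almost surely.

As an example, let the unperturbed log-odds of every neuron be $z$, with $z$ uniform on $[-3,-2]$. Let $\rho$ be uniform on $[-\delta,\delta]$, with $0<\delta\le1/2$. By the law of large numbers, $\nu(z)$ and $H(z)/n$ converge to continuous, strictly increasing functions of $z$. The fitted three-body model therefore has a continuous limiting distribution of spike counts, an energy variance of order $n^2$, and Zipf's law. This is true however small $\delta$ is. At $\delta=0$, every model of fixed order misses an extensive amount of entropy (Sec. 2.5).

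### 2.4 Direct interactions raise the order to four

We now drop conditional independence. Let $z$ have a fixed distribution on a compact metric space, let $q$ be fixed, and write $\mathcal E_z(\mathbf x)=-\log P(\mathbf x|z)$. We make two assumptions.

- **Regularity.** Each $\mathcal E_z$ has order three. There is a constant $C$ such that $|\mathcal E_z(\mathbf x)|\le Cn$ and $|\mathcal E_z(\mathbf x)-\mathcal E_{z'}(\mathbf x)|\le Cn\,\mathrm{dist}(z,z')$.
- **Linear readout.** For every continuous $\phi$ there are functions $\ell_n(\mathbf x)$ of order one with $\mathrm E[(\ell_n(\mathbf x)-\phi(z))^4]\to0$.

The first assumption allows Ising and Potts models whose fields and couplings both depend on $z$. The second replaces the random offsets, and Methods, Sec. M5, gives interacting populations that satisfy it.

**Theorem 3.** *Under these assumptions, $\mathrm{KL}(P\|P_4)=o(n)$. If $\mathcal E_P/n$ converges in distribution under $P$, and the support of the limit contains an open interval $J$, then both $P$ and $P_4$ obey Zipf's law on $J$.*

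Here fourth-order marginals force a linear readout of the latent state to behave under $P_4$ as it does under $P$. They also fix the mean energy associated with each state.

### 2.5 The orders cannot be lowered

**Proposition 2.** *The following hold for binary data.*

*(a) Pairs are not enough. In model (1), if the rates are ordered and at most $\epsilon<1/2$, then*

$$\mathrm{KL}(P\|P_2)\ge n\,\frac{(1-2\epsilon)^2}{5\epsilon}\,\mathrm{Var}_z[\nu]^{3/2}-G .$$

*(b) Heterogeneity is needed. In model (1), suppose all neurons have the same rate $p(z)$, whose distribution is fixed and has infinite support. Then for every $k$ there is $c_k>0$ with $\mathrm{KL}(P\|P_k)\ge c_kn-\log(n+1)$.*

*(c) Low dimension is needed. For $n$ a power of two, there is a model of the form (1) with $2n$ latent states such that, for every $\rho$, $\langle\mathrm{KL}(P\|P_3)\rangle\ge c_\rho n-\log 2n$ with $c_\rho>0$.*

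*(d) There is a sequence of models satisfying the assumptions of Theorem 3 for which $\mathrm{KL}(P\|P_3)\ge cn-\log2$ with $c>0$.*

Part (b), and part (a) for identical neurons, are in substance known [8, 9]. We prove all four parts in Methods, Sec. M6. Part (c) shows that the condition $m=o(n)$ in Sec. 2.2.1 cannot be relaxed to $m=\mathcal O(n)$.

## 3 Discussion

For conditionally independent populations with low effective dimension and randomly perturbed baselines, the maximum entropy hierarchy ends at order three, up to $o(n)$ nats. Whenever the total dependence $H[P_1]-H[P]$ is extensive, the fraction of it captured by triplets tends to one. The need for interactions of all orders is therefore a fragile consequence of treating neurons as identical.

This bears on the interpretation of Zipf's law. Data of this kind can be described by a latent variable with no direct interactions, or by a three-body equilibrium system with no latent variable. The two descriptions have asymptotically the same log-likelihood per neuron. The equilibrium system also shows the usual signatures of criticality whenever the latent variable produces them, because fitting the triplets places it there. So neither a good triplet fit nor its apparent criticality is evidence against latent variables.

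Our results have limits. They concern leading order in $n$, and do not imply that $P_3$ is close to $P$ in total variation, or that it predicts the probability of complete silence. For narrow offsets our bounds converge slowly. We have also assumed exact marginals, and have not addressed the cost of estimating or fitting $\mathcal O(n^3)$ parameters.

The most useful next step may be empirical. The regression bound of Sec. 2.1 applies to any distribution, and needs no fitted maximum entropy model. Comparing it with the entropy of a latent variable model would show how large real populations must be before triplets suffice.

# Methods

## M1 Shifted tuning curves span all continuous functions

**Lemma 1.** *Let $\rho$ be a distribution without atoms. Functions of the form*

$$m\mapsto c+\int\psi(b)\,T_b(m)\,\rho(db), \tag{13}$$

*with $c$ constant and $\psi$ bounded and measurable, are dense in $C[0,1]$.*

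*Proof.* We use the duality argument familiar from neural network approximation [17]. If the functions are not dense, some nonzero signed measure $\lambda$ annihilates all of them. Then $\int T_b\,d\lambda=0$ for $\rho$-almost every $b$, and by continuity for every $b$ in the support of $\rho$. That support has an accumulation point.

With $\mu=2m-1$ and $\tau=\tanh(b/2)$, we have

$$2T_b(m)-1=\frac{\mu+\tau}{1+\mu\tau}=\mu+(1-\mu^2)\sum_{k\ge1}(-\mu)^{k-1}\tau^k .$$

The integral of this against $\lambda$ is analytic for $|\tau|<1$, and its zeros accumulate inside the disc. So all its coefficients vanish. Thus $\lambda$ annihilates $1$, $\mu$ and every $(1-\mu^2)\mu^k$. These span the polynomials, so $\lambda=0$, a contradiction. ∎

## M2 Readout errors and effective dimension

For a function $\phi$ of $z$, let $R_u(\phi)=\min_f\mathrm E[(f-\phi(z))^2]$, with the minimum over readouts for $u$. Then $\sqrt{R_u}$ is a seminorm, since it is a distance to a linear subspace. It vanishes on constants and is at most $\sup|\phi|$.

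**Lemma 2.** $\sum_uR_u(p_u)\le\frac54D$.

*Proof.* This is the usual determinant argument for sequential regression (see, e.g., [18]). Fix $a$, and let $\tilde y_j=p_{ja}(z)+\xi_j$, where the $\xi_j$ are independent standard Gaussians. By conditional independence, a readout has error

$$\mathrm E\Big[\Big(c_0+\sum_{j<i}c_jp_{ja}-p_{ia}\Big)^2\Big]+\sum_{j<i}c_j^2\,\mathrm E[p_{ja}(1-p_{ja})].$$

Replacing $y_{ja}$ by $\tilde y_j$ can only increase this. So $R_{ia}(p_{ia})\le\tilde R_i$, where $\tilde R_i\le1/4$ is the least error in predicting $p_{ia}$ affinely from $\tilde y_1,\dots,\tilde y_{i-1}$.

The least error in predicting $\tilde y_i$ itself is $1+\tilde R_i$. The product of these errors is the determinant of the covariance of $\tilde y$, which is $I+\Sigma_a$. Finally, $t\le\frac54\log(1+t)$ for $0\le t\le1/4$. Summing over $i$ and $a$ proves the lemma. ∎

To obtain Eq. (11), subtract means from the tuning curves and from the functions in $U$. Split each curve into its projection on this space and a remainder. Then $\Sigma_a=\Sigma'+\Sigma''$, with both terms positive semidefinite. The first has rank at most $m$ and trace at most $n$. The second has trace at most $\sum_i\mathrm{dist}(p_{ia},U)^2$. By concavity of $\log\det$,

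$$\log\det(I+\Sigma_a)\le\log\det(I+\Sigma')+\mathrm{tr}\,\Sigma''\le m\log(1+n/m)+\mathrm{tr}\,\Sigma''.$$

The three cases in Sec. 2.2.1 follow by choosing $U$.

1. Let $U$ contain all functions of $z$.
2. If the Lipschitz constant is $L$, each $p_u$ is $2L$-Lipschitz, whatever the offsets. Use functions that are constant on the cubes of a grid of spacing $1/k$, with $k=\lfloor n^{1/(2d)}\rfloor\to\infty$. Then $m\le\sqrt n$, and each distance is at most $2L/k$.
3. Use the first $m$ elements of an orthonormal basis. The expected squared distance is the same for all neurons, and tends to zero as $m\to\infty$ by dominated convergence. Let $n\to\infty$ first.

## M3 Proof of Theorem 1

The first inequality in Eq. (8) is Proposition 1. For the second, note that the constant readout $f=1$ makes the integrand in Eq. (5) at most $e^{-s}$. Hence $G_u\le1$, and for every $S\ge0$,

$$G_u\le e^{-S}+\int_0^Sds\,R_u(T_sp_u). \tag{14}$$

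Fix $u=(i,a)$, and condition on all offsets except $b=b_{ia}$. Let $p^*$ be the curve $p_u$ at $b=0$, so that $p_u=T_bp^*$. The seminorm $\sqrt{R_u}$ depends only on the joint distribution of $z,x_1,\dots,x_{i-1}$, so it does not depend on $b$. Put

$$R(v)=R_u(T_vp^*),\qquad\bar R=\int R(b)\,\rho(db).$$

Then $R_u(T_sp_u)=R(b+s)$, and the average of $\bar R$ over the other offsets is $\langle R_u(p_u)\rangle$.

**General offsets.** Choose $S\ge1$ and $B$ so that $e^{-S}\le\eta/3$ and $\rho(|b|>B)\le\eta/3$. The family $\{T_v:|v|\le B+S\}$ is compact in $C[0,1]$. By Lemma 1 there is therefore an $M$, depending only on $\eta$ and $\rho$, such that each member lies within $\sqrt{\eta/(6S)}$ of a function (13) with $|\psi|\le M$.

Apply the seminorm to this approximation, and use the Minkowski and Cauchy–Schwarz inequalities. For $|v|\le B+S$,

$$\sqrt{R(v)}\le\sqrt{\eta/(6S)}+M\sqrt{\bar R},\qquad\text{so}\qquad R(v)\le\frac{\eta}{3S}+2M^2\bar R.$$

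Use Eq. (14) when $|b|\le B$, and $G_u\le1$ otherwise. This gives $\int G_u\,\rho(db)\le\eta+2SM^2\bar R$. Averaging over the other offsets, summing over $u$, and applying Lemma 2 proves Eq. (8).

**Explicit rates.** Suppose $\rho$ has a density with $\rho(b-s)\le\kappa(s)\rho(b)$ for all $b$. Then $\int R(b+s)\rho(db)\le\kappa(s)\bar R$. Equation (14) and Lemma 2 give

$$\langle G\rangle\le nq\,e^{-S}+\tfrac54\langle D\rangle\int_0^S\kappa(s)\,ds .$$

For Laplace offsets we may take $\kappa(s)=e^{s/\delta}$. Let $t=\langle D\rangle/(nq)$, which is at most $1/4$ because $D\le\sum_a\mathrm{tr}\,\Sigma_a$. Choosing $e^{-S}=t^{\delta/(1+\delta)}$ gives Eq. (9). (If $t=0$, let $S\to\infty$.)

For Cauchy offsets, the inequality $\sqrt{\delta^2+b^2}\le\sqrt{\delta^2+(b-s)^2}+s$ allows $\kappa(s)=(1+s/\delta)^2$. Choosing $S=\log n$ gives Eq. (10). ∎

## M4 Proof of Theorem 2

### M4.1 Zipf's law

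For any two distributions, the negative part of $\log(P/Q)$ is at most $Q/P$. Therefore

$$\mathrm E_P\big|\log(P/Q)\big|\le\mathrm{KL}(P\|Q)+2. \tag{15}$$

**Lemma 3.** *Suppose $\mathrm{KL}(P\|Q)=o(n)$. Suppose also that $\mathcal E_P/n$ converges in distribution under $P$, to a limit whose support contains an open interval $J$. Then $Q$ obeys Zipf's law on $J$.*

*Proof.* Normalization gives $r_Q(\mathcal E)\le e^{\mathcal E}$. For the lower bound, fix $w\in J$ and $\eta>0$, and consider the patterns with

$$|\mathcal E_P-nw|<n\eta\qquad\text{and}\qquad|\mathcal E_Q-\mathcal E_P|<n\eta .$$

By Eq. (15) and the assumption on the support, their total probability under $P$ is at least some $c>0$ for large $n$. Each has probability at most $e^{-n(w-\eta)}$. Hence $r_Q(n(w+2\eta))\ge c\,e^{n(w-\eta)}$. A finite grid of values of $w$, and the monotonicity of $r_Q$, give Eq. (12) uniformly on compact sets. ∎

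To prove part (a), apply Eq. (15) to $P(\mathbf x|z)$ and $P(\mathbf x)$, and average over $z$. The mean absolute difference between $\mathcal E_P(\mathbf x)$ and $-\log P(\mathbf x|z)$ is at most $I(\mathbf x;z)+2\le G+2$. Given $z$, the latter quantity has mean $H(z)$. Its variance is at most $nq$, since $m\log^2m\le1$ on $[0,1]$. So $(\mathcal E_P-H(z))/n\to0$ in probability, and Lemma 3 applies by Proposition 1.

### M4.2 The variance of the energy

Both choices of $Q$ have $H[Q]\ge\bar H$, so Eq. (6) gives $G_Q\le G=o(n)$. Thus the same readouts are accurate under both $P$ and $Q$.

Let $g=c+\int_0^1\psi(s)T_s\,ds$ with $\psi$ bounded, and set $\ell_u=c+\int_0^1\psi(s)f_{u,s}\,ds$. This function has order one. Since $W_s\ge e^{-1}$ for $0\le s\le1$, the Cauchy–Schwarz inequality gives

$$\sum_u\mathrm E_P\big[(\ell_u-g(p_u))^2\big]=o(n),\qquad\sum_u\mathrm E_Q\big[(\ell_u-g(\pi_u))^2\big]=o(n). \tag{16}$$

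By Lemma 1 with $\rho$ uniform on $[0,1]$, and a diagonal argument, functions $\ell_u$ of order one satisfying Eq. (16) exist for every continuous $g$.

A function of order one has the same first two moments under $P$ and $Q$. This has two consequences. First, for every compact set $\mathcal F\subset C[0,1]$,

$$\sum_u\sup_{g\in\mathcal F}\big|\mathrm E_Q[g(\pi_u)]-\mathrm E_P[g(p_u)]\big|=o(n), \tag{17}$$

as we see by approximating $\mathcal F$ with a finite set. Second, define

$$Y_P=\frac1n\sum_ug(p_u),\qquad Y_Q=\frac1n\sum_ug(\pi_u),$$

with both sums over the same set of labels. Each is approximated in mean square by $n^{-1}\sum_u\ell_u$, so

$$\mathrm E_Q[Y_Q^k]-\mathrm E_P[Y_P^k]\to0,\qquad k=1,2. \tag{18}$$

Now take $g(m)=-m\log m$ and sum over all labels. Then $Y_P=H(z)/n$. Under $Q$, the difference $\mathcal E_Q-nY_Q$ is a sum of $n$ martingale differences, each of variance at most $q$. So $\mathcal E_Q/n-Y_Q\to0$ in mean square, and Eq. (18) proves part (b).

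### M4.3 The full distribution for ordered rates

Use only the labels $(i,1)$. Let $g:[0,1]\to[0,1]$ be continuous, and suppose the vectors $A(z)=(g(p_i(z)))_i$ are totally ordered coordinatewise. We show that the distributions of $Y_P$ and $Y_Q$ approach each other. The argument uses the fact that, for given marginals, a sum is most spread out when its terms move together [19].

Fix $t\in[0,1]$. Let $\alpha_i$ be the supremum of $A_i(z)$ over $\{Y_P\le t\}$, or $0$ if this set is empty. Let $\beta_i$ be the infimum over $\{Y_P>t\}$, or $1$ if this set is empty. Total ordering gives $\alpha_i\le\beta_i$ and $\sum_i\alpha_i\le nt\le\sum_i\beta_i$. So there are $t_i\in[\alpha_i,\beta_i]$ with average $t$, and for these

$$(Y_P-t)_+=\frac1n\sum_i\big(g(p_i)-t_i\big)_+ .$$

Convexity, and Eq. (17) for the family $\{(g-t')_+:0\le t'\le1\}$, give

$$\mathrm E_Q[(Y_Q-t)_+]\le\frac1n\sum_i\mathrm E_Q\big[(g(\pi_i)-t_i)_+\big]\le\mathrm E_P[(Y_P-t)_+]+o(1),$$

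uniformly in $t$. But $\int_0^1(Y-t)_+dt=Y^2/2$, so by Eq. (18) the integrals of the two outer expectations differ by $o(1)$. Their difference therefore tends to zero in $L^1[0,1]$.

For twice continuously differentiable $\phi$,

$$\phi(Y)=\phi(0)+\phi'(0)Y+\int_0^1\phi''(t)(Y-t)_+\,dt .$$

Hence $\mathrm E_Q[\phi(Y_Q)]-\mathrm E_P[\phi(Y_P)]\to0$. By uniform approximation, this holds for every continuous $\phi$.

For the spike count, take $g(m)=m$. Then $Y_P=\nu$, and $K/n-Y_Q\to0$ in mean square by the martingale argument above. For the energy, take the binary entropy $h(m)=-m\log m-(1-m)\log(1-m)$, which is increasing on $[0,1/2]$. This proves part (c). ∎

## M5 Interacting populations

### M5.1 Proof of Theorem 3

Fix $\eta>0$. Partition the latent space into Borel sets $B_1,\dots,B_m$ of diameter at most $\eta$, and pick $z_k\in B_k$. Continuous functions are dense in $L^4$. So there are functions $\ell_1,\dots,\ell_m$ of order one, depending on $n$, with $\ell_k(\mathbf x)-1_{B_k}(z)\to0$ in $L^4(P)$.

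As is usual in moment methods, we certify that $\ell=(\ell_1,\dots,\ell_m)$ is nearly an indicator vector by a sum of squares:

$$\Phi(\ell)=\Big(\sum_k\ell_k-1\Big)^2+\sum_{k\ne l}\ell_k^2\ell_l^2 .$$

The zeros of $\Phi$ are exactly the coordinate vectors $e_1,\dots,e_m$. It also grows at least quadratically at infinity. Indeed, if the largest $|\ell_k|$ is $R>m$, then either another coordinate has modulus at least $1$, giving $\Phi\ge R^2$, or $\Phi\ge(R-m)^2$. Thus for every $\gamma>0$ there is $C_\gamma$ with

$$\min_k|\ell-e_k|\le\gamma+C_\gamma\Phi(\ell).$$

Now $\mathrm E_P[\Phi]\to0$, and $\Phi(\ell(\mathbf x))$ has order four, so $\mathrm E_{P_4}[\Phi]\to0$. If $k(\mathbf x)$ labels the nearest coordinate vector, it follows that $\mathrm E_{P_4}|\ell-e_{k(\mathbf x)}|\to0$.

The entropy of $P_4$ is at most its cross entropy with $m^{-1}\sum_kP(\mathbf x|z_k)$. Using regularity,

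$$\begin{aligned}
H[P_4]&\le\log m+\mathrm E_{P_4}\big[\mathcal E_{z_{k(\mathbf x)}}(\mathbf x)\big]\\
&=\mathrm E_{P_4}\Big[\sum_k\ell_k\,\mathcal E_{z_k}\Big]+o(n)\\
&=\mathrm E_P\Big[\sum_k\ell_k\,\mathcal E_{z_k}\Big]+o(n)\\
&=\mathrm E_P\Big[\sum_k1_{B_k}(z)\,\mathcal E_{z_k}\Big]+o(n)\;\le\;\bar H+C\eta n+o(n).
\end{aligned}$$

The third line holds because $\ell_k\mathcal E_{z_k}$ has order four. Since $\eta$ is arbitrary, Eq. (2) gives $\mathrm{KL}(P\|P_4)=o(n)$. Lemma 3 completes the proof. ∎

### M5.2 An example with a linear readout

Let $z$ range over a compact interval. Build the population from copies of a finite Ising model whose fields and couplings are Lipschitz in $z$, with the copies independent given $z$. Suppose one cell of this model has a firing probability $p^0(z)$ that is strictly monotone. In each copy, add to that cell's field an independent offset $b$ from a bounded distribution without atoms. The cell then fires with probability $T_b(p^0(z))$.

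Any continuous $\phi(z)$ is a continuous function of $p^0(z)$, so Lemma 1 approximates it uniformly by $c+\int\psi(b)T_b(p^0(z))\rho(db)$. The average of $c+\psi(b_i)x_i$ over the chosen cells is bounded, and converges to this function by the law of large numbers. Treating a countable dense set of $\phi$, we see that both assumptions of Sec. 2.4 hold for almost every sequence of offsets.

## M6 Proof of Proposition 2

In parts (a), (b) and (d) we construct a competitor with the required marginals. Its entropy is at least its mean entropy given its own latent variable, and is at most the entropy of the maximum entropy model.

**(a)** Draw $z$ and $z'$ independently, and put

$$c_i=\frac{p_i(z)+p_i(z')}2,\qquad v_i=\frac{|p_i(z)-p_i(z')|}2 .$$

Since the rates are ordered, $P$ is the mixture with rates $c_i+\xi v_i$, where $\xi=\pm1$ is a fair sign shared by all neurons.

Let $t=1/(2\epsilon)>1$. Replace $\xi$ by a variable equal to $t$ with probability $1/(1+t^2)$, and to $-1/t$ otherwise. Its mean and variance are unchanged, and so are all pairwise marginals. All rates lie in $[0,\epsilon/2+1/4]$, where

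$$h'''(m)=\frac{1-2m}{m^2(1-m)^2}\ge8(1-2\epsilon).$$

In terms of divided differences,

$$\mathrm E_\xi[h(c_i+\xi v_i)]=h(c_i)+v_i^2\,h[c_i-v_i/t,\;c_i,\;c_i+tv_i],$$

and the original model is the case $t=1$. Moving one node to the right by $\Delta$ increases a second divided difference by at least $\Delta\min h'''/6$. The total displacement here is $v_i(t-1/t)\ge v_i(1-2\epsilon)/(2\epsilon)$. Therefore

$$H[P_2]-\bar H\ge\frac{2(1-2\epsilon)^2}{3\epsilon}\sum_i\mathrm E[v_i^3].$$

Since $\mathrm E[v_i^2]=\mathrm{Var}[p_i]/2$, Jensen's inequality gives $\sum_i\mathrm E[v_i^3]\ge n(\mathrm{Var}[\nu]/2)^{3/2}$. Now use Eq. (2) and $I(\mathbf x;z)\le G$.

**(b)** Replace the distribution of $p$ by its Gaussian quadrature with $r$ nodes, where $2r-1\ge k$. The nodes lie in $(0,1)$, and marginals of order $k$ are preserved. Since $h^{(2r)}<0$ on $(0,1)$, the polynomial of degree at most $2r-1$ that matches $h$ and $h'$ at the nodes lies strictly above $h$ elsewhere on $[0,1]$. Quadrature is exact for this polynomial, so the mean of $h(p)$ increases by some $c_k>0$. Finally, the spike count is sufficient for $z$, so $I(\mathbf x;z)\le\log(n+1)$.

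**(c)** Label the neurons by $v\in\mathbb F_2^k$, with $n=2^k$. Let $z=(w,c)$ be uniform on $\mathbb F_2^k\times\mathbb F_2$. Give neuron $v$ the unperturbed rate $3/4$ if $w\cdot v+c=1$, and $1/4$ otherwise. Any three of the bits $w\cdot v+c$ are independent, so $P_3=P_1$, whatever the offsets. Hence

$$\mathrm{KL}(P\|P_3)=\sum_iI(x_i;z)-I(\mathbf x;z)\ge\sum_iI(x_i;z)-\log2n .$$

All the terms $I(x_i;z)$ have the same positive average over the offsets.

**(d)** Let $z=\pm1$ be a fair sign, and fix a small $\epsilon>0$. Take $N$ single cells and $N$ pairs, all independent given $z$, so that $n=3N$. Each single cell fires with probability $(1+\epsilon z)/2$. In each pair, the first cell is a fair coin, and the second disagrees with it with probability $\theta(z)=2\epsilon+\epsilon z$. The energy $\mathcal E_z$ has order two, and averaging the single cells reads out $z$. So both assumptions of Theorem 3 hold.

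For the competitor, let $t=\epsilon^{-1/2}$. Let $\lambda$ equal each of $\pm t$ with probability $\epsilon/2$, and $0$ otherwise. Single cells fire with probability $(1+\epsilon\lambda)/2$, and pairs disagree with probability

$$\tilde\theta(t)=2\epsilon+2\sqrt\epsilon,\qquad\tilde\theta(-t)=2\epsilon,\qquad\tilde\theta(0)=2\epsilon-\frac{\epsilon^{3/2}}{1-\epsilon}.$$

The first three moments of $\lambda$ equal those of $z$. Also $\mathrm E[\tilde\theta]=2\epsilon=\mathrm E[\theta]$ and $\mathrm E[\lambda\tilde\theta]=\epsilon=\mathrm E[z\theta]$. A cell whose partner is unobserved is an independent fair coin, so these equalities match all triplet marginals.

In the competitor, each single cell has conditional entropy at least $\log2-\epsilon^2$, against at most $\log2$ in the true model. For the pairs,

$$\mathrm E[h(\tilde\theta)]=h(2\epsilon)-\mathcal O\big(\epsilon^{3/2}\log(1/\epsilon)\big),\qquad\mathrm E[h(\theta)]\le h(2\epsilon)-\epsilon/6,$$

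where the last bound uses $h''\le-1/(3\epsilon)$ on $(0,3\epsilon]$. For small enough $\epsilon$, it follows that $H[P_3]-\bar H\ge N\epsilon/12$. Since $I(\mathbf x;z)\le\log2$, Eq. (2) completes the proof. ∎
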